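\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\reg}{\mathrm{Regret}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}

\title{Learning to Control in Metric Space without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic system with a fixed initial state can be controlled optimally by a fixed sequence of actions, so feedback is worthless once the system is known. We ask what feedback is worth while the system is being learned. Suppose that the state-action space has dimension $d$, the optimal $Q$-functions are $L$-Lipschitz, and the dynamics are $\lambda$-Lipschitz with $\lambda>1$. If states are observed $\tau$ steps late, we show that the minimax regret after $K$ episodes is $\min\{L\lambda^{\tau/d}K^{\frac{d-1}{d}},(LK)^{\frac{d}{d+1}}\}$, up to factors polynomial in the horizon $H$. For open-loop learners, which see a trajectory only after it ends, we also determine the dependence on $H$ up to logarithms, once $K$ exceeds a polynomial in $H$ and $L$. On long horizons their minimax regret is $\widetilde\Theta(H(LK)^{\frac d{d+1}})$. In contrast, a single undelayed observation per episode removes the exponential factor from the leading term as $K\to\infty$.
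\end{abstract}

\section{Introduction}

Feedback is usually justified by noise. If a system is deterministic and every episode starts at the same state, then the best list of $H$ actions, played blindly, does as well as any policy. This is the setting in which Yang, Ni and Wang \cite{ynw} study reinforcement learning in metric space. Their algorithm nevertheless reads the state before every action. Does it have to? The question matters whenever trajectories can be analyzed between trials but cannot be processed fast enough to close the loop.

The difficulty is instability. The model of \cite{ynw} has one Lipschitz constant $L$ for the optimal $Q$-functions and another, $\lambda$, for the dynamics, and it allows $\lambda>1$. A learner with feedback pays for $\lambda$ only once. A blind learner that tries something new makes a small error in predicting the next state, and this error may grow like $\lambda^H$.

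In this paper we determine the cost of these errors. We let the learner observe states with a delay $\tau$, so that $\tau=0$ is full feedback and $\tau=H-1$ is open loop. For every $\lambda>1$, the minimax regret after $K$ episodes in dimension $d$ is
\[
\min\Big\{L\,\lambda^{\tau/d}K^{\frac{d-1}{d}},\ (LK)^{\frac d{d+1}}\Big\}
\]
up to factors polynomial in $H$. An exponential cost is therefore unavoidable, but it is only the $d$-th root of the error amplification $\lambda^\tau$. It also saturates. For fixed $L$, a delay of about $\frac1{d+1}\log_\lambda K$ steps gives the same exponent of $K$ as no feedback at all.

For open-loop learners we show that the missing factor is $H$, up to logarithms. This gives a new meaning to the results of \cite{ynw}, whose abstract states the exponent $\frac{d-1}d$ and whose main theorem proves the bound $O(H(LK)^{d/(d+1)})$. The first exponent is the right one with feedback. The second bound is, within one logarithm, the minimax regret \emph{without} feedback on long horizons.

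Our main algorithm makes two changes to that of \cite{ynw}. It acts on a predicted state, and it refits its predictor after every episode while updating its values only rarely. We also show that the timing of observations can matter more than their number. As $K\to\infty$, seeing every state late costs a factor exponential in the delay, whereas seeing one state per episode on time costs a factor polynomial in $H$.

\section{Related Literature}

Regret in deterministic systems was studied by Wen and Van Roy \cite{wen} for general value classes, and by \cite{ynw,shen} for metric spaces. For stochastic metric problems, \cite{song,cao} obtain the exponent $\frac{d+1}{d+2}$. All of these algorithms act on the current state. When $H=1$ the problem is a noiseless Lipschitz bandit, whose minimax regret has order $LK^{(d-1)/d}$; see Ozaki and Liu \cite{ozaki}. Treating a whole sequence of $q$-dimensional actions as one arm gives an open-loop learner, but its exponent is $1-\frac1{Hq}$.

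The closest protocol to ours is the open-loop reinforcement learning of Eberhard, Vernade and Muehlebach \cite{eberhard}, who prove convergence to stationary points of the return. Related settings are iterative learning control \cite{arimoto,agarwal} and open-loop planning \cite{bubeck}. Factors exponential in the horizon appear in upper bounds for model-based learning \cite{curi}. Liotet et al.\ \cite{liotet} bound the loss in control performance caused by delay in Lipschitz MDPs. That loss vanishes for deterministic systems, so the cost we find is due entirely to learning. We know of no earlier minimax bounds for open-loop or delayed learning of deterministic Lipschitz systems.

Several of our ingredients are borrowed. The optimistic values and Lemma~\ref{lem:opt} come from \cite{ynw}. Acting on a predicted state goes back to Smith \cite{smith} and was used for delayed MDPs in \cite{walsh}. Rare policy updates are standard \cite{jaksch}. Keeping the best known path to each cell is the idea behind label-correcting planners \cite{paden} and Go-Explore \cite{ecoffet}. Perturbations at dyadic scales are familiar from lower bounds for online prediction of smooth functions \cite{kimber}.

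\section{Problem Formulation}

\subsection{Deterministic MDP}

A system has states $\cS$, actions $\cA$, a horizon $H$ and an initial state $s_1$. Write $\cX=\cS\times\cA$. The dynamics $f:\cX\to\cS$ and the reward $r:\cX\to[0,1]$ are unknown. An episode visits pairs $x_h=(s_h,a_h)$ with $s_{h+1}=f(x_h)$. The optimal values satisfy $V^*_{H+1}=0$ and
\[
Q^*_h(x)=r(x)+V^*_{h+1}(f(x)),\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]

\subsection{Delayed Observations and Regret}

A learner has \emph{delay} $\tau\in\{0,\dots,H-1\}$ if, when it chooses $a_h$, it knows only
\begin{itemize}
\item all transitions and rewards of earlier episodes, and its own past actions;
\item the states of the current episode up to $s_{\max(1,h-\tau)}$, and the rewards received before that state.
\end{itemize}
A learner with delay $H-1$ is \emph{open-loop}. Learners may be randomized, and they know $K$, the metric and the Lipschitz constants introduced below. We do not restrict their computation.

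The regret of an episode is $V_1^*(s_1)-\sum_hr(x_h)$, and $\reg(K)$ is its expected sum over $K$ episodes. The benchmark $V_1^*(s_1)$ is attainable at every delay.

\section{The Basic Case of Finite Systems}

Without generalization, feedback plays no role in the worst-case bound. The usual optimistic argument gives the bound of \cite[Theorem 1]{ynw} in open loop.

\begin{proposition}
For finite $\cS$ and $\cA$, some open-loop learner has $\reg(K)\le|\cS||\cA|H$.
\end{proposition}
\begin{proof}
Plan in the model in which an untried pair pays $1$ at that step and at all later steps. The value of the plan is at least $V_1^*(s_1)$. If the plan contains no untried pair, it is optimal. Otherwise the episode reaches the first untried pair of the plan, and this happens at most $|\cS||\cA|$ times.
\end{proof}

Here a known transition is known exactly. In a metric space, a transition near an observed one is known only approximately.

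\section{Exploration in Metric Space without Feedback}

\subsection{Metric and Continuity}

Let $\dist$ be a metric on $\cX$, and let $\rho(s,s')=\sup_a\dist((s,a),(s',a))$. We assume that each set $\{s\}\times\cA$ is compact, so that the maxima below are attained. The following is the assumption of \cite{ynw}, where the constants are called $L_1$ and $L_2$.

\begin{assump}\label{as:lip}
For all $x,x'\in\cX$ and $h\le H$,
\[
|Q_h^*(x)-Q_h^*(x')|\le L\,\dist(x,x'),\qquad \rho(f(x),f(x'))\le\lambda\,\dist(x,x').
\]
\end{assump}
In particular, $r=Q_H^*$ and all $V_h^*$ are $L$-Lipschitz.

\begin{assump}\label{as:dim}
The diameter of $\cX$ is at most $D$. For some $d>1$ and all $0<t\le D$, any subset with pairwise distances greater than $t$ has at most $(D/t)^d$ points.
\end{assump}
A space of doubling dimension $d$ satisfies this with $D$ a constant multiple of its diameter. We write
\[
\bar L=(4+\lambda)L,\qquad \Lambda=1+\lambda+\dots+\lambda^\tau .
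\]
In the \emph{Euclidean setting}, $\cS\subseteq[-1,1]^p$ and $\cA\subseteq[-1,1]^q$ are compact, $p,q\ge1$, and $\dist$ is given by the sup norm. Then $d=p+q$ and $D=4$. In this setting $c$, $C$ and the constants in $O(\cdot)$ depend only on $p,q,\lambda$.

\subsection{Optimism with a Predicted State}

Given a nonempty buffer $B$ of observed pairs, set $V_{H+1}=0$ and
\begin{equation}\label{eq:Q}
Q_h(x)=\min_{x'\in B}\big\{r(x')+V_{h+1}(f(x'))+L\,\dist(x,x')\big\},\qquad V_h(s)=\max_aQ_h(s,a).
\end{equation}
Let $\pi_h(s)$ be a maximizing action. The policy $\pi$ stays fixed as long as $B$ does.

\begin{algorithm}[ht]
\caption{Lazy Optimism with Prediction (delay $\tau$, threshold $\epsilon\ge0$)}\label{alg:lazy}
\begin{algorithmic}[1]
\State Play an arbitrary first episode, and let $B$ consist of its pairs.
\For{episode $k=2,\dots,K$}
\State Choose a $\lambda$-Lipschitz map $\hat f:\cX\to\cS$ that agrees with \emph{all} transitions seen so far.
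\For{$h=1,\dots,H$}
\State Let $i=\max(1,h-\tau)$. Obtain $\hat s_h$ by running $\hat f$ from $s_i$ with actions $a_i,\dots,a_{h-1}$.
\State Play $a_h=\pi_h(\hat s_h)$.
\EndFor
\State Let $b_k=\max_h\dist(x_h,B)$. If $b_k>\epsilon$, add $x_1,\dots,x_H$ to $B$ and recompute \eqref{eq:Q}.
\EndFor
\end{algorithmic}
\end{algorithm}

A map $\hat f$ always exists, since $f$ is one. When $\cS$ is a cube, it can be computed coordinatewise by the nearest-neighbor Lipschitz extension, followed by clipping. The threshold $\epsilon$ keeps the policy fixed for long enough that the predictor becomes exact along its trajectory.

\subsection{Forward Search in Product Spaces}

A second algorithm gives the sharp dependence on $H$. Suppose that $\dist$ is the maximum of a metric on $\cS$ and a metric on $\cA$. Partition $\cS$ into $n_S$ cells of diameter at most $\epsilon$, and let $\cA_\epsilon\subseteq\cA$ be an $\epsilon$-net of size $n_A$. Once an action prefix $w$ has been played, its total reward $G(w)$ and its end state $s(w)$ are known. To \emph{play} a prefix means to spend one episode on it, padded with arbitrary actions.

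\begin{algorithm}[ht]
\caption{Open-Loop Forward Search}\label{alg:fwd}
\begin{algorithmic}[1]
\State Let $W_1$ contain only the empty prefix.
\For{$h=1,\dots,H$}
\For{each $w\in W_h$ such that the cell of $s(w)$ has no representative yet}
\State Make $s(w)$ its representative, and play $wa$ for all $a\in\cA_\epsilon$.
\EndFor
\State For $w\in W_h$, let $\tilde s(w)$ be the representative of the cell of $s(w)$.
\State Group the pairs $(w,a)\in W_h\times\cA_\epsilon$ by the cell of $f(\tilde s(w),a)$.
\State In each group, select a maximizer of $G(w)+r(\tilde s(w),a)$, play $wa$, and put $wa$ in $W_{h+1}$.
\EndFor
\State Repeat the best sequence in $W_{H+1}$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Main Results}

\begin{theorem}[\bf Regret with Delay]\label{thm:upper}
Under Assumptions~\ref{as:lip} and~\ref{as:dim}, Algorithm~\ref{alg:lazy} with $0<\epsilon<D$ satisfies
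\begin{equation}\label{eq:eps}
\reg(K)\le\frac d{d-1}H^2\Big(\frac D\epsilon\Big)^d\min\{1,\bar L\Lambda\epsilon\}+\bar L\epsilon HK .
\end{equation}
With a suitable $\epsilon$,
\begin{equation}\label{eq:rate}
\reg(K)\le\frac{2d}{d-1}H\min\Big\{\bar LD(H\Lambda)^{\frac1d}K^{\frac{d-1}d},\ H^{\frac1{d+1}}(\bar LDK)^{\frac d{d+1}}\Big\}.
\end{equation}
With $\epsilon=0$,
\begin{equation}\label{eq:eager}
\reg(K)\le\frac d{d-1}H\bar LD\Lambda K^{\frac{d-1}d}.
\end{equation}
\end{theorem}

For $\tau=0$, the bound \eqref{eq:eager} is a routine sharpening of the analysis in \cite{ynw}. Comparing it with \eqref{eq:rate} shows what lazy updates achieve: they replace $\Lambda$ by $(H\Lambda)^{1/d}$, or remove it altogether at the price of a larger exponent.

\begin{theorem}[\bf Open-Loop Regret]\label{thm:fwd}
If all $Q_h^*$ are $L$-Lipschitz, Algorithm~\ref{alg:fwd} satisfies
\[
\reg(K)\le Hn_S(n_A+H)+4L\epsilon HK .
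\]
In the Euclidean setting with $LK\ge H^{d+1}$, a suitable $\epsilon$ gives $\reg(K)=O(H(LK)^{\frac d{d+1}})$.
\end{theorem}

\subsection{Proofs of the Main Theorems}

We need three lemmas about Algorithm~\ref{alg:lazy}.

\begin{lemma}[Optimism \cite{ynw}]\label{lem:opt}
The functions $Q_h$ and $V_h$ are $L$-Lipschitz, and
\[
Q^*_h(x)\le Q_h(x)\le r(x)+V_{h+1}(f(x))+(2+\lambda)L\,\dist(x,B).
\]
\end{lemma}
\begin{proof}
Minima and maxima preserve Lipschitz constants. If $V_{h+1}\ge V_{h+1}^*$, each term in \eqref{eq:Q} is at least $Q_h^*(x')+L\,\dist(x,x')\ge Q_h^*(x)$. The first inequality follows by induction. For the second, take $x'\in B$ nearest to $x$, and use that $r+V_{h+1}\circ f$ is $(1+\lambda)L$-Lipschitz.
\end{proof}

\begin{lemma}[One Episode]\label{lem:episode}
Episode $k\ge2$ has regret at most $H\min\{1,\bar L\Lambda b_k\}$. If $\hat s_h=s_h$ for all $h$, its regret is at most $H\bar Lb_k$.
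\end{lemma}
\begin{proof}
Since $a_h$ is greedy at $\hat s_h$, we have $V_h(s_h)-Q_h(x_h)\le2L\rho(s_h,\hat s_h)$. By Lemma~\ref{lem:opt}, the regret is at most
\[
\sum_h\big[V_h(s_h)-r(x_h)-V_{h+1}(s_{h+1})\big]\le2L\sum_h\rho(s_h,\hat s_h)+(2+\lambda)LHb_k .
\]
This proves the second claim. The maps $f$ and $\hat f$ agree on $B$, so $\rho(f(x_t),\hat f(x_t))\le2\lambda b_k$ for every $t$. One step of prediction therefore turns an error $e$ into at most $2\lambda b_k+\lambda e$. A prediction starts with error $0$ and takes at most $\tau$ steps, so $\rho(s_h,\hat s_h)\le2b_k(\Lambda-1)$. Finally, $4(\Lambda-1)+2+\lambda\le(4+\lambda)\Lambda$, and no episode has regret above $H$.
\end{proof}

An \emph{epoch} is a maximal run of episodes played with the same buffer.

\begin{lemma}[Settling]\label{lem:settle}
From the $H$-th episode of an epoch to its end, $\hat s_h=s_h$ for all $h$.
\end{lemma}
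\begin{proof}
Let $\bar x_h=(\bar s_h,\bar a_h)$ be the trajectory of $\pi$ under full feedback. We claim that in the $j$-th episode of the epoch, $\hat s_h=s_h=\bar s_h$ and $a_h=\bar a_h$ for all $h\le\min(j,H)$. Use induction on $j$, and within an episode on $h$. The earlier actions are $\bar a_1,\dots,\bar a_{h-1}$, so $s_i=\bar s_i$ for $i\le h$. Since $h-1\le j-1$, the pairs $\bar x_1,\dots,\bar x_{h-1}$ were observed in the previous episode, and $\hat f$ is exact on them. Hence $\hat s_h=\bar s_h$ and $a_h=\bar a_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The regret of any episode equals $\sum_h[V_h^*(s_h)-Q_h^*(x_h)]\le HLD$. So the first bound of Lemma~\ref{lem:episode} also holds for $k=1$ if we set $b_1=D$.

Let $\epsilon\le t<D$ with $t>0$. From each episode with $b_k>t$, take a pair farthest from the buffer (any pair if $k=1$). Each of these pairs is added to the buffer, so their pairwise distances exceed $t$. Thus
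\begin{equation}\label{eq:count}
\#\{k:b_k>t\}\le(D/t)^d .
\end{equation}
For $\epsilon=0$ this gives $\sum_kb_k\le\int_0^D\min\{K,(D/t)^d\}\,dt\le\frac d{d-1}DK^{(d-1)/d}$, which proves \eqref{eq:eager}.

Now let $\epsilon>0$ and $n=(D/\epsilon)^d$. There are three kinds of episodes.
\begin{itemize}
\item At most $n$ episodes have $b_k>\epsilon$. By \eqref{eq:count}, their values $b_k$ sum to at most $n\epsilon+\int_\epsilon^D(D/t)^d\,dt\le\frac d{d-1}n\epsilon$. Their total regret is at most $\frac d{d-1}Hn\min\{1,\bar L\Lambda\epsilon\}$.
\item Every epoch follows an episode of the first kind. So at most $(H-1)n$ other episodes are among the first $H-1$ of an epoch. Each has regret at most $H\min\{1,\bar L\Lambda\epsilon\}$.
\item Every remaining episode has regret at most $H\bar L\epsilon$, by Lemmas~\ref{lem:episode} and~\ref{lem:settle}.
\end{itemize}
Summing gives \eqref{eq:eps}. The two bounds in \eqref{eq:rate} follow from $\epsilon=D(H\Lambda/K)^{1/d}$ and $\epsilon=D(H/(\bar LDK))^{1/(d+1)}$. If such an $\epsilon$ is at least $D$, the corresponding bound exceeds $HLDK$ and holds trivially.
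\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwd}]
The search takes at most $n_Sn_A+Hn_S$ episodes. Let
\[
\Phi_h=\max_{w\in W_h}\big\{G(w)+V_h^*(s(w))\big\}.
\]
Then $\Phi_1=V_1^*(s_1)$, and $\Phi_{H+1}$ is the return of the final sequence. It suffices to show that $\Phi_{h+1}\ge\Phi_h-4L\epsilon$.

Let $w$ attain $\Phi_h$, and let $a\in\cA_\epsilon$ be within $\epsilon$ of an optimal action at $s(w)$. Let $(w',a')$ be the pair selected from the group of $(w,a)$. Write $x=(\tilde s(w),a)$ and $x'=(\tilde s(w'),a')$. Then
\begin{align*}
\Phi_{h+1}\ge G(w')+Q_h^*(s(w'),a')
&\ge G(w')+r(x')+V^*_{h+1}(f(x'))-L\epsilon\\
&\ge G(w)+r(x)+V^*_{h+1}(f(x))-2L\epsilon\\
&\ge G(w)+Q_h^*(s(w),a)-3L\epsilon\ \ge\ \Phi_h-4L\epsilon .
\end{align*}
The middle line uses the selection rule and the fact that $f(x)$ and $f(x')$ share a cell. In the Euclidean setting take $\epsilon=(LK)^{-1/(d+1)}\le1/H$, so that $n_S(n_A+H)=O(\epsilon^{-d})$.
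\end{proof}

\subsection{Optimality}

Fix $p,q\ge1$ and $\lambda>1$. Both lower bounds hold for randomized learners, and their proofs are in the appendix.

\begin{theorem}[\bf Lower Bound for Every Delay]\label{thm:lower}
Let $\cS=[-1,1]^p$, $\cA=[-1,1]^q$, $L\ge1$, $H\ge p+1$ and $K\ge L^d$. For every learner with delay $\tau$, some system satisfying Assumption~\ref{as:lip} has
\[
\reg(K)\ge c\min\Big\{L\Big(\frac{\lambda^\tau}{\tau+1}\Big)^{\frac1d}K^{\frac{d-1}d},\ (LK)^{\frac d{d+1}}\Big\}.
\]
\end{theorem}

This matches \eqref{eq:rate} within a factor $O(H^{1+2/d})$. The hard systems have three features:
\begin{itemize}
\item each episode tests one point of a $d$-dimensional region, in which a small prize is hidden;
\item the test leaves the state slightly off an unstable equilibrium, and later actions must track the state;
\item the displacement is a Lipschitz function of the test point that is random at many scales.
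\end{itemize}
The last feature is needed because observations are exact. Without it, a learner could move toward a new test point in tiny steps and extrapolate the displacement almost for free.

\begin{theorem}[\bf Open-Loop Lower Bound]\label{thm:lowerH}
Let $L\ge1$, $K\ge\max\{L^d,CH^{2d+2}\}$ and $H\ge C\log(LK)$. There are finite sets $\cS\subset[-1,1]^p$ and $\cA\subset[-1,1]^q$ such that, for every open-loop learner, some system on them satisfying Assumption~\ref{as:lip} has
\[
\reg(K)\ge c\,H(LK)^{\frac d{d+1}}/\log(LK).
\]
\end{theorem}

\begin{corollary}[\bf Minimax Open-Loop Regret]
Let $L\ge1$, $H\ge p+1$ and $K\ge\max\{L^d,CH^{2d+2}\}$. In the worst case over $\cS$ and $\cA$ in the Euclidean setting, the minimax open-loop regret is
\[
\widetilde\Theta\Big(H\min\Big\{L\lambda^{H/d}K^{\frac{d-1}d},\ (LK)^{\frac d{d+1}}\Big\}\Big),
\]
where $\widetilde\Theta$ hides powers of $\log K$.
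\end{corollary}
\begin{proof}
Enlarge $C$ so that $C\log\lambda\ge1$. If $H<C\log(LK)$, powers of $H$ are absorbed by $\widetilde\Theta$, and we apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\tau=H-1$. Otherwise $\lambda^H\ge K$, so the second term is the smaller one, and we apply Theorems~\ref{thm:fwd} and~\ref{thm:lowerH}.
\end{proof}

\section{Examples and Extensions}

\subsection{Stable Systems}

If $\lambda<1$, then $\Lambda\le1/(1-\lambda)$ at every delay. By \eqref{eq:eager}, an open-loop learner has the same bound $O(HLK^{(d-1)/d})$ as with full feedback. If $\lambda=1$, then $\Lambda\le H$, and \eqref{eq:rate} loses at most a further factor $H^{2/d}$. The exponential cost therefore appears exactly when $\lambda>1$.

\subsection{One Look per Episode}

A \emph{one-look} learner commits to a prefix of actions, observes the state it reaches, and then commits to the rest. As before, it sees the whole trajectory afterwards. Here $\Lambda=\sum_{j<H}\lambda^j$.

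\begin{theorem}\label{thm:look}
In the Euclidean setting, under Assumption~\ref{as:lip} and for $K\ge H$, some one-look learner has
\[
\reg(K)=O\Big(H^{1+\frac1d}LK^{\frac{d-1}d}+(HL\Lambda+H^2)K^{\alpha}\Big),\qquad\alpha=\frac{p^2}{p^2+p+1}<\frac{d-1}d .
\]
\end{theorem}

So as $K\to\infty$, the coefficient of $LK^{(d-1)/d}$ is $O(H^{1+1/d})$ with one look. With none, it is at least $c(\lambda^H/H)^{1/d}$ on the cube, by Theorem~\ref{thm:lower}.

\begin{proof}
We simulate Algorithm~\ref{alg:lazy} with $\tau=\epsilon=0$, spending one real episode on each simulated step. Let simulated episode $k$ have states $s_h^k$, actions $a_h^k$ and regret $R_k$. Fix a fine and a coarse partition of $\cS$, with $O(\delta_i^{-p})$ cells of diameter at most $\delta_i$ for $i=1,2$.

For step $h$ of simulated episode $k$, the state $s_h^k$ is already known, and so is $a_h^k$. Play $a_1^k,\dots,a_h^k$ and look at $s_{h+1}^k$. Finish with $a_{h+1}^j,\dots,a_H^j$, where $j<k$ is the latest episode with $s_{h+1}^j$ in the same fine cell. If there is none, use the latest in the same coarse cell. If there is still none, finish arbitrarily.

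The prefix followed by an optimal continuation loses at most $R_k$. From $s_{h+1}^j$, the borrowed suffix is within $R_j$ of optimal. Both its return and $V^*_{h+1}$ are $L\Lambda$-Lipschitz in the starting state. So the real episode has regret at most $R_k+R_j+2L\Lambda\delta_i$, where $i$ is the partition used.

For each $h$, an index $j$ is borrowed at most once per partition, because afterwards it is no longer the latest in its cell. For each $h$, the coarse rule is used $O(\delta_1^{-p})$ times and the arbitrary rule $O(\delta_2^{-p})$ times. Hence
\[
\reg(K)\le3H\sum_{k\le\lceil K/H\rceil}R_k+O\big(L\Lambda\delta_1K+HL\Lambda\delta_2\delta_1^{-p}+H^2\delta_2^{-p}\big).
\]
Bound the sum by \eqref{eq:eager}, and take $\delta_1=K^{\alpha-1}$ and $\delta_2=K^{-\alpha/p}$. Then $\delta_1K=\delta_2\delta_1^{-p}=\delta_2^{-p}=K^\alpha$. Finally, $\alpha<\frac p{p+1}\le\frac{d-1}d$.
\end{proof}

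\section{Conclusion}

Feedback speeds up the learning of an unstable deterministic system, although it cannot improve the optimal return. A delay $\tau$ multiplies the minimax regret by about $\lambda^{\tau/d}$, until the exponent of $K$ has risen from $\frac{d-1}d$ to $\frac d{d+1}$. Our bounds are tight up to logarithms for open-loop learners, and up to powers of $H$ for other delays. We have not determined those powers, or whether Theorem~\ref{thm:lowerH} holds on the full cube. It also remains open how many looks are needed when $\lambda^H$ is much larger than $K$.

\appendix
\section{Missing Proofs}

In both constructions a state is $(z,y)$, with $z\in\mathbb R$ and $y\in\mathbb R^{p-1}$, and $u$ denotes the first coordinate of the action. The vector $y$ is a shift register that starts at $0$. Its next value $y'$ and its output $v$ are defined by
\[
(y'_1,\dots,y'_{p-1},v)=(u,y_1,\dots,y_{p-1}).
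\]
In particular $v=u$ if $p=1$. This update is $1$-Lipschitz, so we need only define the next value $z'$ of $z$ and check that it is $\lambda$-Lipschitz. Norms are sup norms and balls are open.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.}
Let $w=2^{-p-3}$, $\ell=L/((p+3)\lambda^{p+1})$ and $c_1=\lambda^{-p-1}/(2+\log_2\lambda)$. Define
\[
\beta=\max\Big\{1,\min\Big\{\frac{c_1\lambda^\tau}{\tau+1},\Big(\frac K{L^d}\Big)^{\frac1{d+1}}\Big\}\Big\},\qquad
\epsilon=\frac w{24\lambda}\Big(\frac\beta K\Big)^{\frac1d},\qquad M=\lceil\log_2\beta\rceil+1 .
\]
It suffices to prove a lower bound $2^{-d-5}\ell\epsilon K$. Since $\beta^{d+1}\le K/L^d$, we have
\begin{equation}\label{eq:small}
\lambda\beta\epsilon\le w/L .
\end{equation}
Let $n$ be the least integer with $\lambda^n\ge\beta M$. If $\beta>1$, then $M\le(\tau+1)(2+\log_2\lambda)$ and $\beta M\le\lambda^{\tau-p-1}$. In that case
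\begin{equation}\label{eq:blind}
h^*:=p+2+n\le\tau+1\le H .
\end{equation}
The slab $P=\{x\in\cX:2w\le z\le3w\}$ contains $N\ge(w/(12\epsilon))^d\ge4K/\beta$ disjoint balls of radius $3\epsilon$. Call their centers $x_1^\circ,\dots,x_N^\circ$.

\paragraph{Dynamics.}
For $1\le j\le M$ let $\epsilon_j=2^{-j}\epsilon$, and let $\Omega_j$ be the set of points of $\epsilon_j\mathbb Z^d$ whose $\epsilon_j$-ball lies in $P$. With independent uniform signs $\xi_{j,\omega}$, put
\[
g(x)=\frac1{2^{d+1}M}\sum_{j=1}^M\sum_{\omega\in\Omega_j}\xi_{j,\omega}\,\big(\epsilon_j-\|x-\omega\|\big)_+ .
\]
At any point, at most $2^d$ bumps of each scale are nonzero. So $g$ is $1$-Lipschitz and $|g|\le\epsilon/M$. Define
\[
z'=\phi(z)+g(x)+\tfrac12(z-4w+wv)_+,\qquad\phi(z)=\max\big\{-w,\min\{\lambda z,\,w,\,(2w-z)_+\}\big\}.
\]
The three terms are $\lambda$-Lipschitz, and they vanish outside $\{z<2w\}$, $\{2w<z<3w\}$ and $\{z>3w\}$ respectively. Their sum is therefore $\lambda$-Lipschitz. Also $-w\le z'\le\max\{z/2,w\}$ everywhere.

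Start from $z_1=(13\cdot2^{p-1}-4)w$. For $h<p$ we have $v_h=0$, so $z_h+4w$ halves at each step until $z_p=9w$. Then $v_p=u_1$ and
\[
s_{p+1}=\big((5+u_1)w/2,\ u_p,\dots,u_2\big).
\]
Call $x_{p+1}$ the \emph{probe} of the episode. It lies in $P$, and the learner can make it any point of $P$. Afterwards $z_{p+2}=g(x_{p+1})$, and at each later step $z$ is multiplied by $\lambda$ and clipped to $[-w,w]$. No other pair of the episode lies in $P$.

\paragraph{Rewards.}
Let $\nu_0=0$, and let $\nu_i(x)=\ell(\epsilon-\|x-x_i^\circ\|)_+$ for $1\le i\le N$. System $\cM_i$ has reward
\[
r=\tfrac12+\nu_i-\psi,\qquad\psi(x)=\min\{\tfrac12,\ \ell|u-z|,\ \ell(2w-z)_+\}.
\]
By \eqref{eq:small}, $r\in[0,1]$. The region $\{z\le2w\}$ is invariant. The prize $\nu_i$ vanishes inside it, and the penalty $\psi$ vanishes outside it. So playing $u=z$ there avoids all future penalties without affecting the prize, and
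\[
Q_h^*(x)=\frac{H-h+1}2-\psi(x)+\sup_{a_{h+1},\dots,a_H}\ \sum_{t=h}^H\nu_i(x_t),\qquad x_h=x .
\]
From any state, $z\le2w$ after $p+2$ steps, so only the first $p+2$ terms of the sum can be nonzero. For fixed later actions, each of them is $\ell\lambda^{p+1}$-Lipschitz in $x$. Thus $Q_h^*$ is $L$-Lipschitz, and Assumption~\ref{as:lip} holds. The optimal return is $H/2$ in $\cM_0$, and $H/2+\ell\epsilon$ in the other systems.

\paragraph{Learners that explore little.}
Run the learner on $\cM_0$ with random signs. Let $U$ be the number of indices $i$ such that some probe enters the $\epsilon$-ball around $x_i^\circ$. Suppose that $\EE U\le N/2$. Then some ball $i$ is missed with probability at least $1/2$. On that event the run on $\cM_i$ is identical and never collects any prize. So the expected regret on $\cM_i$ is at least $\ell\epsilon K/2$.

\paragraph{Learners that explore much.}
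Suppose that $\EE U>N/2\ge2K/\beta$. Since $U\le K$, we have $\beta>1$, and \eqref{eq:blind} holds. Let $\chi_{i,k}$ be the distance from $x_i^\circ$ to the first $k$ probes, clipped to $[\epsilon,2\epsilon]$, with $\chi_{i,0}=2\epsilon$. The \emph{progress} of episode $k$ is
\[
\eta_k=\sum_i(\chi_{i,k-1}-\chi_{i,k}),\qquad\text{so that}\qquad\sum_k\eta_k\ge U\epsilon .
\]
At most one term of $\eta_k$ is nonzero, so $\eta_k\le\epsilon$. Suppose that term $i$ is nonzero. Then the new probe is within $\chi_{i,k}<2\epsilon$ of $x_i^\circ$, while all earlier probes are at least $\chi_{i,k-1}$ from $x_i^\circ$. So the new probe is at least $\eta_k$ from every earlier probe.

Fix the learner's random seed. After each episode, reveal the signs of all bumps that are nonzero at its probe. These signs determine everything the learner has seen, and the unrevealed signs remain independent and uniform. Condition on the signs revealed before episode $k$. By \eqref{eq:blind}, this fixes $a_1,\dots,a_{h^*}$, and hence the probe and $\eta_k$.

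If $\eta_k\ge2\epsilon_M$, choose $j$ with $\eta_k/4<\epsilon_j\le\eta_k/2$, and choose $\omega\in\epsilon_j\mathbb Z^d$ within $\epsilon_j/2$ of the probe. The $\epsilon_j$-ball around $\omega$ lies within $3\eta_k/4$ of the probe. It is therefore contained in $P$ and contains no earlier probe, so $\xi_{j,\omega}$ is unrevealed. Condition on all other signs. The two remaining values of $g$ at the probe differ by at least $\eta_k/(2^{d+3}M)$.

By \eqref{eq:small}, $|\lambda^ng|\le\lambda\beta\epsilon\le w/L$. So no clipping occurs, and $z_{h^*}=\lambda^ng(x_{p+1})$. The two equally likely values of $z_{h^*}$ differ by some $\Delta$ with
\[
2^{-d-3}\beta\eta_k\le\Delta\le2w/L .
\]
For one of them $|u_{h^*}-z_{h^*}|\ge\Delta/2$, and then $\psi(x_{h^*})\ge\min\{\frac12,\ell\Delta/2,\ell w\}=\ell\Delta/2$. Whatever the value of $\eta_k$, the conditional expected regret of the episode is thus at least $2^{-d-5}\ell\beta(\eta_k-2\epsilon_M)$. Since $2\epsilon_M\le\epsilon/\beta$, the expected regret on $\cM_0$ is at least
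\[
2^{-d-5}\ell\beta\,(\epsilon\,\EE U-K\epsilon/\beta)\ge2^{-d-5}\ell\epsilon K .
\]
In both cases, some fixed choice of signs attains the average. \qed

\subsection{Proof of Theorem~\ref{thm:lowerH}}

We place about $H/\log(LK)$ prizes in series, all in the first half of the episode. Each new test forces the learner to guess a hidden label. A wrong guess ends exploration for that episode and leads to an unpredictable state, which is costly throughout the second half.

\paragraph{Parameters.}
Let $\mu=\min\{2,\sqrt\lambda\}$, and fix $\kappa\in(0,1/8]$ with $(\mu+6\kappa)/(1-3\kappa)\le\lambda$. Put
\[
\epsilon=(LK)^{-\frac1{d+1}},\qquad\gamma=L\epsilon/2\le1/2,\qquad\Delta=\kappa/H,\qquad\theta=\epsilon\lfloor\kappa\Delta/\epsilon\rfloor .
\]
Let $n_1$ be the largest integer with $\delta:=\lambda^{n_1}\epsilon/4\le\theta/2$. For large $C$ we have $\epsilon\le\kappa^2/(4\lambda H^2)$. Then $n_1\ge0$, $\theta\ge\kappa\Delta/2$ and
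\[
\delta\ge\kappa\Delta/(4\lambda)\ge H\epsilon .
\]
Fix a constant $n_2\ge p$ with $\lambda^{n_2}\ge8\lambda/\kappa$, so that $\lambda^{n_2}\delta\ge2\Delta$. Let $n=n_1+n_2+3=O(\log(LK))$ and $m=\lfloor H/(4n)\rfloor$. For large $C$ we have $m\ge H/(8n)$.

Let $\Gamma=\{-1\}\cup(\epsilon\mathbb Z\cap[0,1])$. We take $\cA=\Gamma^q$ and $y\in\Gamma^{p-1}$. The \emph{guess} of an action is $2$ if $u=-1$, and $1$ otherwise. Actions with different guesses are at distance at least $1$.

\paragraph{Layers.}
The states are arranged in layers $1,\dots,T$. A \emph{block} consists of $n$ consecutive layers of the following types:
\[
n_2\times\text{expand},\quad\text{steer},\quad\text{probe},\quad n_1\times\text{expand},\quad\text{check}.
\]
We use $m$ blocks followed by $n_2$ expand layers, and give each of these layers the spacing $\sigma_i=1/H$. We then append expand layers with $\sigma_i=\mu\sigma_{i-1}$, and stop at the first $T$ with $\sigma_T\ge(\mu-1)/16$. For large $C$, we have $T\le H/4+n_2+O(\log H)\le H/2$.

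Let $t_1=0$ and $t_{i+1}=t_i+\sigma_i$, so that $t_T\le3/4$. In layer $i$ we write $z=t_i+o$, with an \emph{offset} $|o|\le\Delta_i:=\kappa\sigma_i$. Episodes start in layer $1$ with offset $0$. In layer $T$, $z$ stays fixed. Every other layer $i$ maps to layer $i+1$ and sends the offsets $\pm\Delta_i$ to $\pm\Delta_{i+1}$. The remaining offsets move as follows.
\begin{itemize}
\item \emph{Expand:} $o$ goes to $\lambda o$, clipped to $[-\Delta_{i+1},\Delta_{i+1}]$.
\item \emph{Steer:} $0$ goes to $\min\{v_+,\theta\}$.
\item \emph{Probe:} a pair $x$ with offset in $\epsilon\mathbb Z\cap[0,\theta]$ is a \emph{probe pair}. It has a hidden label $(\xi,\zeta)\in\{1,2\}\times\{\pm1\}$, and its next offset is $\zeta\xi\epsilon/4$.
\item \emph{Check:} $\zeta\xi\delta$ goes to $0$ if the guess equals $\xi$. Otherwise the check fails and it goes to $\zeta\delta$.
\end{itemize}
Layer $1$ has the offsets $\{0,\pm\Delta\}$. Each later layer has all offsets that these rules can produce, for any register, action and label. This defines a finite set $\cS$ that does not depend on the labels. By the choice of $n_2$, steer layers have only the offsets $\{0,\pm\Delta\}$, and layer $T$ has only $\{0,\pm\Delta_T\}$.

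Call a state \emph{lost} if its offset is $\pm\Delta_i$ or descends from a failed check, and \emph{live} otherwise. Lost states never lead to probe pairs. Within a layer, lost and live offsets differ by at least $\delta$.

\paragraph{The dynamics are $\lambda$-Lipschitz.}
Take pairs in layers $i<j$, and let $t=t_j-t_i$. Then $\sigma_i\le t$ and $\sigma_j\le2t$, so the pairs are at distance at least $(1-3\kappa)t\ge\Delta_j$. The centers of their next layers differ by at most $\mu t$, and their next offsets have absolute values at most $2\kappa t$ and $4\kappa t$. So their values of $z'$ differ by at most $(\mu+6\kappa)t\le\lambda(1-3\kappa)t$.

Within an expand layer or layer $T$ the claim is immediate. Within any other layer, live offsets and their images lie in $[-\theta,\theta]$, and the offsets $\pm\Delta$ are fixed. Between a live pair and a lost pair, the stretch is at most $(\Delta+\theta)/(\Delta-\theta)\le(1+\kappa)/(1-\kappa)\le\lambda$. On live pairs each rule is $1$-Lipschitz:
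\begin{itemize}
\item For steering this is clear.
\item Distinct probe pairs are at least $\epsilon$ apart, and their next offsets lie in $[-\epsilon/2,\epsilon/2]$.
\item A check sends $(-2,-1,1,2)\delta$ to $(-1,0,0,1)\delta$ or to $(0,-1,1,0)\delta$, according to the guess. Pairs with different guesses are at least $1$ apart.
\end{itemize}

\paragraph{Rewards.}
One probe pair in each block is a \emph{prize}. The penalty $\psi(x)$ equals $\Delta_T/2$ if $x$ is in layer $T$ and either $o>0$ with guess $1$, or $o<0$ with guess $2$. Otherwise $\psi(x)=0$. Let $r=\frac12+\gamma\mathbf 1_{\rm prize}-\psi$. Future penalties can always be avoided, so
\[
Q_h^*(x)=\frac{H-h+1}2-\psi(x)+\gamma J_h(x),
\]
where $J_h(x)$ is the largest number of prizes on a trajectory of $H-h+1$ pairs that starts with $x$. Pairs with different penalties are at least $\Delta_T$ apart, so $\psi$ is $\frac12$-Lipschitz. To verify Assumption~\ref{as:lip}, it remains to show that $|J_h(x)-J_h(x')|\le\|x-x'\|/\epsilon$.

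This is clear if $\|x-x'\|\ge\delta\ge H\epsilon$. Otherwise $x$ and $x'$ have the same layer and guess, and they are both lost or both live. If they are live and in a check layer, they also have the same offset, so both pass or both fail. If both are lost or both fail, then $J_h=0$ for both.

In the remaining case, both can collect every prize in later blocks that time permits. Indeed, correct guesses keep the state live, and the $p$ actions before a probe layer can produce any live state of that layer. So $J_h(x)$ and $J_h(x')$ can differ only through the prize of the current block, and only in layers up to its probe layer. In those layers, distinct live pairs are at least $\epsilon$ apart. This proves the claim.

\paragraph{Regret.}
Choose all labels and all prizes independently and uniformly. Each block has
\[
N_0\ge\theta\epsilon^{-d}\ge\kappa^2\epsilon^{-d}/(2H)
\]
probe pairs. The optimal return is $H/2+m\gamma$. So the regret of an episode is its total penalty plus $\gamma$ for each prize it misses. Let $U_b$ be the number of distinct probe pairs of block $b$ visited in $K$ episodes, and let $U=\sum_bU_b$.

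Suppose that $\EE U\le mN_0/16$. Until prize $b$ is found, the run agrees with the run in which that prize is removed. So the prize is among the first $\lfloor N_0/4\rfloor$ distinct probe pairs visited in its block with probability at most $1/4$. By Markov's inequality, it is found with probability at most $1/4+4\EE U_b/N_0$. In expectation at least $m/2$ prizes are never found, and the regret is at least $\gamma Km/2$.

Suppose instead that $\EE U>mN_0/16$. Call an episode \emph{exploring} if it visits a probe pair not visited before. Condition on the seed, the prizes and the earlier episodes. This fixes all $H$ actions, and it fixes whether the episode is exploring. The labels of unvisited probe pairs are still independent and uniform. So each new probe pair leads to a failed check with probability $1/2$, and an exploring episode visits at most two new probe pairs in expectation. The expected number of exploring episodes is therefore at least $\EE U/2>mN_0/32$.

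In an exploring episode, the first new probe pair leads to a failed check with probability $1/2$. The episode then reaches the offset $\zeta\Delta_T$ in layer $T$, where $\zeta$ is uniform and independent of the actions. Each of the at least $H/2$ steps in layer $T$ is thus penalized with probability at least $1/4$. The total regret is at least
\[
\frac{H\Delta_T}{16}\cdot\frac{mN_0}{32}\ge c\,m\,\epsilon^{-d},
\]
because $\Delta_T\ge\kappa(\mu-1)/16$.

Since $2\gamma K=\epsilon^{-d}=(LK)^{d/(d+1)}$ and $m\ge cH/\log(LK)$, both cases give the stated bound on average. Some fixed choice of labels and prizes attains it. \qed

\end{document}
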